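\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\bw{\mathbf{w}}
\def\be{\mathbf{e}}
\def\bi{\mathbf{i}}
\def\X{\mathbf{X}}
\def\B{\mathbf{B}}
\def\G{\mathbf{G}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\eps{\varepsilon}
\def\vol{{\rm vol}\,}
\def\hom{\mathbf{Hom}_d}

\title{How weak a norm still singles out the $L_d$-unit ball?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $d$ be even. Lasserre proved that among the forms $g$ of degree $d$ in $n$ variables whose sublevel set $\{\x:g(\x)\leq1\}$ has the volume of the $L_d$-unit ball, $\sum_ix_i^d$ is the only one with least $\ell_1$-norm of coefficients. This norm is the largest of the natural tensor norms on $(\ell_1^n)^{\otimes d}$. We prove, for all $n$ and all even $d$, that the conclusion holds for the smallest one, the injective norm, and hence for every norm in between. The two extremes can differ by a factor of order $n^{(d-1)/2}$, even on positive definite forms. We then obtain a stability estimate whose constant does not depend on $n$ and whose order is optimal at all scales. We also show that for $d\geq4$ and $n\geq2$ the result holds for the multilinear norm on $\ell_p^n$ exactly when $p\geq d$, and that it fails for the supremum of $\vert g\vert$ on the cube. Lastly, we extend it to dual volumes and to forms of any integer degree in $\vert x_1\vert,\ldots,\vert x_n\vert$. The main step is to realize the law with density proportional to $\exp(-t^d)$ by a Walsh series with nonnegative coefficients.
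\end{abstract}

\maketitle

\section{Introduction}

Every form (real homogeneous polynomial) $g$ of even degree $d$ in $n$ variables defines a ``unit ball'' $\G=\{\x:g(\x)\leq1\}$, which may be neither convex nor bounded. The most familiar example is the $L_d$-unit ball $\B_d$, defined by
\[g^*(\x)\,:=\,x_1^d+\cdots+x_n^d.\]
Write $\rho_d$ for its volume. Lasserre discovered that this example is extremal (\cite[Theorem 3.1]{las14}; see also \cite{las16}). If $\Vert g\Vert_1$ denotes the $\ell_1$-norm of the coefficients of $g\neq0$, then his theorem, in scale-invariant form, reads
\begin{equation}
\label{lasserre}
\vol(\G)\,\geq\,\rho_d\,\left(\frac{n}{\Vert g\Vert_1}\right)^{n/d},
\end{equation}
with equality only for the positive multiples of $g^*$. He presented it as an instance of the tendency of $\ell_1$-minimization to return sparse solutions.

Later work dealt with norms that select the Euclidean ball. Kozhasov and Lasserre \cite{kl} showed that for every $O(n)$-invariant norm the optimal form is a multiple of $(\sum_ix_i^2)^{d/2}$. L\^e and Nguyen-Dang \cite[\S4.3]{ln} carried this over to intrinsic and dual volumes, for convex forms. In both papers the optimizer is identified by symmetry. That argument cannot identify $g^*$, because for $d\geq4$ and $n\geq2$ the forms invariant under signed permutations make up a space of dimension larger than one. As far as we know, (\ref{lasserre}) has not been improved.

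To see what an improvement might be, let $\tilde g$ be the symmetric $d$-linear form with $\tilde g(\x,\ldots,\x)=g(\x)$, and regard its coefficients as a tensor in $\ell_1^n\otimes\cdots\otimes\ell_1^n$. Then $\Vert g\Vert_1$ is the {\it projective} norm of this tensor, the largest of the reasonable crossnorms (see Ryan \cite{ryan} for this terminology). The smallest is the {\it injective} norm
\begin{equation}
\label{injective}
\Vert g\Vert_\eps\,:=\,\max\,\{\,\vert\tilde g(\bu^1,\ldots,\bu^d)\vert:\ \bu^1,\ldots,\bu^d\in[-1,1]^n\,\}.
\end{equation}
Both norms equal $n$ at $g^*$. But the injective norm lets coefficients of opposite signs cancel, so it is far more lenient towards forms with many monomials. This leads to the following question:

\smallskip
{\it Is $\B_d$ still the unique ball of least volume when the constraint $\Vert g\Vert_1\leq n$ is relaxed all the way to $\Vert g\Vert_\eps\leq n$?}
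\smallskip

For $d=2$ the answer is yes, by the inequality between the determinant and the trace of a positive definite matrix. For general $d$ it is clear that $\G$ contains the cube $\Vert g\Vert_\eps^{-1/d}[-1,1]^n$, but this loses a factor exponential in $n$ and says nothing about the optimizer.

\subsection*{Contribution}

(a) We answer the question positively for every $n$ and every even $d$. Our main result, Theorem \ref{th-main}, states that
\[\vol(\G)\,\geq\,\rho_d\,\left(\frac{n}{\Vert g\Vert_\eps}\right)^{n/d},\]
with equality only for the positive multiples of $g^*$. It implies (\ref{lasserre}), and the same statement for every intermediate norm. There are positive definite forms for which it gives $\vol(\G)^{1/n}$ up to a factor arbitrarily close to $1$, while (\ref{lasserre}) is too small by a factor of order $n^{(d-1)/(2d)}$ (Proposition \ref{prop-gap}).

The optimality certificate in \cite{las14} is an entrywise bound: no moment of degree $d$ of $\B_d$ exceeds that of $x_1^d$. For the injective norm the whole tensor of normalized moments must be an average of rank-one tensors with entries $\pm1$. This is the content of Theorem \ref{th-moment}.

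(b) We prove that the minimum is stable, uniformly in the dimension. There is $\kappa_d>0$, depending only on $d$, such that $\Vert g\Vert_\eps\leq n$ implies
\[\vol(\G)\,\geq\,\rho_d\,\cosh\,(\kappa_d\,\Vert g-g^*\Vert_2),\]
where $\Vert\cdot\Vert_2$ is the Euclidean norm of the coefficients. The resulting bound on $\log(\vol(\G)/\rho_d)$ has the right order for both small and large distances (Theorem \ref{th-stable}).

(c) We examine two ways of modifying (\ref{injective}), for $d\geq4$ and $n\geq2$. If the cube is replaced with the unit ball of $\ell_p^n$, then $g^*$ is optimal if and only if $p\geq d$. If the $d$ arguments are required to be equal, which gives the supremum of $\vert g\vert$ on the cube, then $g^*$ is not optimal (Theorem \ref{th-limits}).

(d) We extend (a) to the dual volumes of every order $0<q\leq n$, and to generalized polynomials $g(\vert x_1\vert,\ldots,\vert x_n\vert)$ of any integer degree (Theorem \ref{th-ext}).

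\section{Notation and preliminary results}

For an integer $d\geq1$, let $\hom$ be the space of forms $g(\x)=\sum_{\alpha\in\N^n_d}g_\alpha\x^\alpha$, where $\N^n_d=\{\alpha\in\N^n:\sum_i\alpha_i=d\}$. Put $\Vert g\Vert_1=\sum_\alpha\vert g_\alpha\vert$ and $\Vert g\Vert_2^2=\sum_\alpha g_\alpha^2$ (with no weights). For a vector $\x$, $\Vert\x\Vert_p$ is the usual $\ell_p$-norm, and $\be_1,\ldots,\be_n$ is the canonical basis of $\R^n$.

Given $\bi=(i_1,\ldots,i_d)\in\{1,\ldots,n\}^d$, define $\alpha(\bi)\in\N^n_d$ by $\x^{\alpha(\bi)}=x_{i_1}\cdots x_{i_d}$. Each $\alpha$ arises from exactly $c_\alpha:=d!/(\alpha_1!\cdots\alpha_n!)$ tuples, and
\begin{equation}
\label{polar}
\tilde g(\bu^1,\ldots,\bu^d)\,=\,\sum_{\bi}\frac{g_{\alpha(\bi)}}{c_{\alpha(\bi)}}\,u^1_{i_1}\cdots u^d_{i_d}.
\end{equation}
For $1\leq p\leq\infty$ let
\[\Vert g\Vert_{(p)}\,:=\,\max\,\{\,\vert\tilde g(\bu^1,\ldots,\bu^d)\vert:\ \Vert\bu^l\Vert_p\leq1,\ l=1,\ldots,d\,\},\]
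so that $\Vert g\Vert_\eps=\Vert g\Vert_{(\infty)}$. From (\ref{polar}) we get
\begin{equation}
\label{compare}
\Vert g\Vert_\eps\,\leq\,\Vert g\Vert_1,\qquad\Vert g^*\Vert_\eps\,=\,\Vert g^*\Vert_1\,=\,n.
\end{equation}

Let $D$ be $\R^n$ or $\R^n_+$, let $h:D\to\R$ be continuous and positively homogeneous of degree $d$, and let $0<q\leq n$. Then
\begin{equation}
\label{laplace}
\int_De^{-h(\x)}\,\Vert\x\Vert_2^{q-n}\,d\x\,=\,\Gamma(1+q/d)\int_{\{\x\in D:\,h(\x)\leq1\}}\Vert\x\Vert_2^{q-n}\,d\x.
\end{equation}
This identity is known; compare \cite[Theorem 2.1]{las14} and \cite[Theorem 3.5]{ln}. If $h\geq0$ it follows from $e^{-h}=\int_h^\infty e^{-y}dy$ and $\{h\leq y\}=y^{1/d}\{h\leq1\}$. Otherwise $h$ is negative on a cone with nonempty interior, and both sides are infinite.

When $d$ is even we write $f(g):=\vol(\G)\in(0,+\infty]$, so that $f(\lambda g)=\lambda^{-n/d}f(g)$ for $\lambda>0$. If $\X$ is a random vector with density proportional to $e^{-g^*}$ on $\R^n$, then (\ref{laplace}) gives
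\begin{equation}
\label{ratio}
\frac{f(g)}{\rho_d}\,=\,\E\,\exp\,(g^*(\X)-g(\X)),\qquad g\in\hom.
\end{equation}
The coordinates of this vector are independent, with density proportional to $\exp(-t^d)$.

\subsection*{A moment inequality}

All our lower bounds on the volume rest on the next result.

\begin{theorem}
\label{th-moment}
Let $V$ be a nonconstant univariate polynomial with nonnegative coefficients. Let $I=[0,\infty)$, or let $I=\R$ and assume that $V$ is even. Let $\X=(X_1,\ldots,X_n)$ have independent coordinates with density proportional to $e^{-V}$ on $I$. Then for every integer $d\geq1$,
\begin{equation}
\label{moment}
\vert\E\,g(\X)\vert\,\leq\,\Vert g\Vert_\eps\ \E\,X_1^d,\qquad g\in\hom.
\end{equation}
\end{theorem}

Equality holds for $g=g^*$. The first step of the proof is a multilinear version of the argument of Hardy and Littlewood \cite{hl} for the majorant property of Fourier series at even exponents. The second step shows that the law of $X_1$ falls within its scope.

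\begin{proof}
Equip $\Omega=\{\omega=(\omega_k)_{k\geq1}:\omega_k=\pm1\}$ with the uniform product measure. For a finite set $S$ of positive integers let $w_S(\omega)=\prod_{k\in S}\omega_k$ be the corresponding Walsh function. Denote by $\W$ the set of functions
\[\xi\,=\,\sum_Sa_S\,w_S\qquad\mbox{with}\quad a_S\geq0,\quad m(\xi):=\sum_Sa_S<\infty.\]
Since $w_Sw_T=w_{S\triangle T}$, where $\triangle$ is the symmetric difference, $\W$ is closed under products and $m(\xi\xi')=m(\xi)\,m(\xi')$. It also contains every series $\sum_k\xi_k$ with $\xi_k\in\W$ and $\sum_km(\xi_k)<\infty$. Let $\omega^1,\ldots,\omega^n$ be independent uniform points of $\Omega$.

\smallskip
{\it Step 1.} We claim that
\begin{equation}
\label{majorant}
\vert\E\,g(\xi(\omega^1),\ldots,\xi(\omega^n))\vert\,\leq\,\Vert g\Vert_\eps\ \E\,\xi^d,\qquad\xi\in\W.
\end{equation}
Introduce the random sign vectors $\bw_S:=(w_S(\omega^1),\ldots,w_S(\omega^n))$. The argument of $g$ in (\ref{majorant}) is $\sum_Sa_S\bw_S$. Hence, by multilinearity and absolute convergence,
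\[\E\,g(\xi(\omega^1),\ldots,\xi(\omega^n))\,=\,\sum_{S_1,\ldots,S_d}a_{S_1}\cdots a_{S_d}\ \E\,\tilde g(\bw_{S_1},\ldots,\bw_{S_d}).\]
Suppose that some $k$ belongs to an odd number of the sets $S_1,\ldots,S_d$. Change the sign of the $k$-th coordinate of all of $\omega^1,\ldots,\omega^n$ simultaneously. This preserves their joint law, multiplies $\bw_S$ by $-1$ if $k\in S$, and fixes $\bw_S$ otherwise. So it changes the sign of $\tilde g(\bw_{S_1},\ldots,\bw_{S_d})$, whose expectation is therefore zero.

Only the terms with $S_1\triangle\cdots\triangle S_d=\emptyset$ remain. In each of them we use $\vert\tilde g(\bw_{S_1},\ldots,\bw_{S_d})\vert\leq\Vert g\Vert_\eps$. This proves (\ref{majorant}), because
\[\sum_{S_1\triangle\cdots\triangle S_d=\emptyset}a_{S_1}\cdots a_{S_d}\,=\,\E\,\xi^d.\]

{\it Step 2.} Let $Z=\int_0^\infty e^{-V(s)}ds$ and let $\Phi$ be the inverse of the increasing function
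\[t\,\mapsto\,\frac1Z\int_0^te^{-V(s)}\,ds,\qquad t\in I.\]
The domain of $\Phi$ is $J=(-1,1)$ if $I=\R$, and $J=[0,1)$ if $I=[0,\infty)$. In these two cases put, respectively,
\[U(\omega)=\sum_{k\geq1}2^{-k}\omega_k\qquad\mbox{and}\qquad U(\omega)=\frac12+\sum_{k\geq1}2^{-k-1}\omega_k.\]
Then $U\in\W$, $m(U)=1$, and $U$ is uniformly distributed on $J$. Consequently $\Phi(U)$ has the law of $X_1$, and we may assume that $X_i=\Phi(U(\omega^i))$.

By Lemma \ref{lem-quantile} in the Appendix, $\Phi(u)=\sum_kb_ku^k$ on $[0,1)$ with all $b_k\geq0$. If $I=\R$ then $\Phi$ is smooth and odd, so $b_k=0$ for even $k$ and the expansion holds on all of $J$. For $0<r<1$ we have $\sum_kb_kr^k\,m(U^k)=\Phi(r)<\infty$, and therefore
\[\xi_r\,:=\,\Phi(rU)\,=\,\sum_kb_k\,r^k\,U^k\,\in\,\W.\]
Apply (\ref{majorant}) to $\xi_r$ and let $r\to1$. Almost surely $\xi_r(\omega^i)\to X_i$ and $\vert\xi_r(\omega^i)\vert\leq\vert X_i\vert$. Since all moments of $X_i$ are finite, dominated convergence yields (\ref{moment}).
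\end{proof}

\section{The injective-norm formulation}

In this section and the next two, $d$ is even and $\X$ has density proportional to $e^{-g^*}$ on $\R^n$. Consider the problem
\[\P_\eps:\qquad\inf_g\,\{\,\Vert g\Vert_\eps:\ f(g)\leq\rho_d\,;\quad g\in\hom\,\}.\]

\begin{theorem}
\label{th-main}
Let $n\geq1$ and let $d\geq2$ be even. Every nonzero $g\in\hom$ satisfies
\begin{equation}
\label{main}
\vol(\G)\,\geq\,\rho_d\,\left(\frac{n}{\Vert g\Vert_\eps}\right)^{n/d},
\end{equation}
with equality if and only if $g=\lambda g^*$ for some $\lambda>0$. In particular, $g^*$ is the unique optimal solution of $\P_\eps$, and the unique minimizer of $f$ on $\{g:\Vert g\Vert_\eps\leq n\}$.
\end{theorem}

\begin{proof}
Both sides of (\ref{main}) are positively homogeneous of degree $-n/d$, so we may assume that $\Vert g\Vert_\eps=n$. Let $Y:=g^*(\X)-g(\X)$. Theorem \ref{th-moment} with $V(t)=t^d$ and $I=\R$ gives
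\[\E\,g(\X)\,\leq\,n\,\E\,X_1^d\,=\,\E\,g^*(\X),\]
that is, $\E\,Y\geq0$. By (\ref{ratio}),
\[\frac{f(g)}{\rho_d}\,=\,\E\,e^Y\,\geq\,1+\E\,Y\,\geq\,1.\]
As $e^y>1+y$ for $y\neq0$, equality forces $Y=0$ almost surely, and so $g=g^*$. Conversely, $g^*$ gives equality by (\ref{compare}).

Finally, suppose that $f(g)\leq\rho_d$ and $\Vert g\Vert_\eps\leq n$. Then $g\neq0$, and (\ref{main}) shows that both inequalities are equalities and that $g=g^*$. This proves the last two assertions.
\end{proof}

\begin{cor}
\label{cor-norms}
Let $N$ be a norm on $\hom$ such that $N\geq\Vert\cdot\Vert_\eps$ and $N(g^*)=n$. Then $g^*$ is the unique optimal solution of
\[\P_N:\qquad\inf_g\,\{\,N(g):\ f(g)\leq\rho_d\,;\quad g\in\hom\,\}.\]
This applies to every norm with $\Vert\cdot\Vert_\eps\leq N\leq\Vert\cdot\Vert_1$.
\end{cor}

\begin{proof}
A feasible $g\neq g^*$ has $N(g)\geq\Vert g\Vert_\eps>n=N(g^*)$. The last assertion follows from (\ref{compare}).
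\end{proof}

The choice $N=\Vert\cdot\Vert_1$ is \cite[Theorem 3.1]{las14}.

\subsection*{Comparison with the $\ell_1$-norm formulation}

The gain is already visible for binary quartics.

\begin{ex}
Let $n=2$, $d=4$, and consider the positive definite form
\[g(\x)\,=\,x_1^4+2x_1^3x_2-2x_1x_2^3+x_2^4\,=\,(x_1^2+x_1x_2-x_2^2)^2+x_1^2x_2^2.\]
By multilinearity, the maximum in (\ref{injective}) is attained at vectors $\bu^l=(1,\sigma_l)$ with $\sigma_l=\pm1$. With $\tau=\sigma_1\sigma_2\sigma_3\sigma_4$ we find
\[\tilde g(\bu^1,\ldots,\bu^4)\,=\,1+\tau+\frac{1-\tau}{2}\,(\sigma_1+\sigma_2+\sigma_3+\sigma_4)\,\in\,\{-2,2\}.\]
So $\Vert g\Vert_\eps=2$, whereas $\Vert g\Vert_1=6$. Inequality (\ref{lasserre}) gives $\vol(\G)\geq\rho_4/\sqrt3$, and Theorem \ref{th-main} gives $\vol(\G)>\rho_4$. The latter is not explained by an inclusion: $\B_4\not\subset\G$, since $g(2,1)=29>17=g^*(2,1)$.
\end{ex}

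In high dimension the ratio of the two norms is unbounded, even for balls that are very close to $\B_d$.

\begin{prop}
\label{prop-gap}
There is $\gamma_d>0$ such that for all $n\geq1$ and $0<\eta<1$, some $g\in\hom$ satisfies $(1-\eta)\,g^*\leq g\leq(1+\eta)\,g^*$ on $\R^n$ and
\[\Vert g\Vert_\eps\,\leq\,(1+\eta)\,n,\qquad\Vert g\Vert_1\,\geq\,\gamma_d\,\eta\,n^{(d+1)/2}-n.\]
\end{prop}

\begin{proof}
Lemma \ref{lem-random} in the Appendix provides $h\in\hom$ with all coefficients $\pm1$ and $\Vert h\Vert_{(2)}\leq K_d\sqrt n$. Then
\[\vert h(\x)\vert\,\leq\,K_d\sqrt n\,\Vert\x\Vert_2^d\,\leq\,K_d\,n^{(d-1)/2}g^*(\x)\]
and $\Vert h\Vert_\eps\leq n^{d/2}\Vert h\Vert_{(2)}\leq K_d\,n^{(d+1)/2}$. Also $\Vert h\Vert_1=\binom{n+d-1}{d}\geq n^d/d!$. Take $g=g^*+\eta\,K_d^{-1}n^{-(d-1)/2}\,h$ and $\gamma_d=1/(d!\,K_d)$.
\end{proof}

For these forms $(\vol(\G)/\rho_d)^{1/n}$ is at most $(1-\eta)^{-1/d}$, and the lower bound given by (\ref{main}) is at least $(1+\eta)^{-1/d}$. For fixed $\eta$, the lower bound given by (\ref{lasserre}) is $O(n^{-(d-1)/(2d)})$.

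\section{A quantitative formulation}

We next show that a form of nearly minimal volume has nearly the coefficients of $g^*$. We use the following dimension-free comparison of moments, proved by Bourgain \cite{bourgain} for uniform measures on convex bodies; for the general case see Carbery and Wright \cite{cw}. For each $d$ there is a constant $C_d$ such that
\begin{equation}
\label{reverse}
\int P^4\,d\mu\,\leq\,C_d\,\Big(\int P^2\,d\mu\Big)^2
\end{equation}
for every $n$, every log-concave probability measure $\mu$ on $\R^n$, and every polynomial $P$ of degree at most $d$.

\begin{theorem}
\label{th-stable}
For each even $d\geq2$ there is $\kappa_d>0$ such that for every $n$ and every $g\in\hom$ with $\Vert g\Vert_\eps\leq n$,
\begin{equation}
\label{stable}
\vol(\G)\,\geq\,\rho_d\,\cosh(\kappa_d\,\delta),\qquad\mbox{where }\delta:=\Vert g-g^*\Vert_2.
\end{equation}
Conversely, for $n\geq2$ and $0<\delta\leq(n-1)/2$ there is $g\in\hom$ with $\Vert g\Vert_\eps=\Vert g\Vert_1=n$, $\Vert g-g^*\Vert_2=\delta$ and
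\begin{equation}
\label{converse}
\log\frac{\vol(\G)}{\rho_d}\,\leq\,\frac{3}{2d}\,\min(\delta,\delta^2).
\end{equation}
\end{theorem}

Since $\log\cosh s$ is of order $\min(s,s^2)$ on $(0,\infty)$, the two bounds on $\log(\vol(\G)/\rho_d)$ agree up to a factor that depends only on $d$.

\begin{proof}
Assume that $\delta>0$. Put $h=g^*-g$, $Y=h(\X)$, $Y_0=Y-\E\,Y$ and $\sigma^2=\E\,Y_0^2$. By Theorem \ref{th-moment} we have $\E\,Y\geq0$, so (\ref{ratio}) gives $f(g)/\rho_d\geq\E\,e^{Y_0}$.

We first bound $\sigma$ from below. This is a special case of a result of Glazer and Mikulincer \cite[Theorem 1]{gm}, and we include the short argument. Let $p_0=1,p_1,p_2,\ldots$ be the monic orthogonal polynomials of the law of $X_1$. The products $p_\alpha(\x)=\prod_ip_{\alpha_i}(x_i)$ are orthogonal for the law of $\X$. The polynomial $h-\sum_{\alpha\in\N^n_d}h_\alpha p_\alpha$ has degree less than $d$, so it is a combination of the $p_\beta$ with $\sum_i\beta_i<d$. Let $\theta:=\min_{0\leq k\leq d}\E\,p_k(X_1)^2\in(0,1]$, which depends only on $d$. As each $\alpha\in\N^n_d$ has at most $d$ nonzero entries,
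\[\sigma^2\,\geq\,\sum_{\alpha\in\N^n_d}h_\alpha^2\ \E\,p_\alpha(\X)^2\,\geq\,\theta^d\,\delta^2.\]

The law of $\X$ is log-concave. H\"older's inequality and (\ref{reverse}) give
\[\sigma^2\,\leq\,(\E\,\vert Y_0\vert)^{2/3}\,(\E\,Y_0^4)^{1/3}\,\leq\,(\E\,\vert Y_0\vert)^{2/3}\,(C_d\,\sigma^4)^{1/3}.\]
Since $Y_0$ is centered, its positive part $Y_0^+$ therefore satisfies
\[s\,:=\,\E\,Y_0^+\,=\,\frac12\,\E\,\vert Y_0\vert\,\geq\,\frac{\sigma}{2\sqrt{C_d}}\,\geq\,\kappa_d\,\delta,\qquad\kappa_d:=\frac{\theta^{d/2}}{2\sqrt{C_d}}.\]
The function $\psi(y)=e^y-1-y$ is convex and nonnegative, and $\psi(0)=0$. By Jensen's inequality and $\sinh s\geq s$,
\[\E\,e^{Y_0}\,=\,1+\E\,\psi(Y_0)\,\geq\,1+\E\,\psi(Y_0^+)\,\geq\,1+\psi(s)\,=\,e^s-s\,\geq\,\cosh s.\]
This proves (\ref{stable}).

For the converse let $t=\delta\sqrt{(n-1)/n}$ and
\[g(\x)\,=\,(1+t)\,x_1^d+\Big(1-\frac{t}{n-1}\Big)\sum_{i\geq2}x_i^d.\]
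Its coefficients are nonnegative with sum $n$, so $\Vert g\Vert_\eps=\Vert g\Vert_1=n$. Moreover $\Vert g-g^*\Vert_2=\delta$. The set $\G$ is the image of $\B_d$ under a diagonal map. Using $-\log(1-y)\leq y+y^2$ on $[0,1/2]$, we obtain
\begin{eqnarray*}
d\,\log\frac{\vol(\G)}{\rho_d}&=&-\log(1+t)-(n-1)\log\Big(1-\frac{t}{n-1}\Big)\\
&\leq&t-\log(1+t)+\frac{t^2}{n-1}\\
&\leq&\min(t,t^2/2)+\min(t/2,t^2)\,\leq\,\frac32\,\min(t,t^2).
\end{eqnarray*}
As $t\leq\delta$, (\ref{converse}) follows.
\end{proof}

\section{The $\ell_p$ and uniform-norm formulations}

We now consider problem $\P_N$ for the norms $\Vert\cdot\Vert_{(p)}$ and for
\[\Vert g\Vert_{\rm cube}\,:=\,\max_{\x\in[-1,1]^n}\vert g(\x)\vert.\]
The last norm is at most $\Vert g\Vert_\eps$ and also equals $n$ at $g^*$. It is thus the obvious candidate for a further strengthening of Theorem \ref{th-main}.

\begin{theorem}
\label{th-limits}
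Let $n\geq2$ and let $d\geq4$ be even.

{\rm (a)} If $d\leq p\leq\infty$, then $g^*$ is the unique optimal solution of $\P_N$ for $N=\Vert\cdot\Vert_{(p)}$.

{\rm (b)} If $1\leq p<d$, then $g^*$ is not optimal for $N=\Vert\cdot\Vert_{(p)}$.

{\rm (c)} The form $g^*$ is not optimal for $N=\Vert\cdot\Vert_{\rm cube}$.
\end{theorem}

\begin{proof}
By H\"older's inequality,
\begin{equation}
\label{holder}
\vert\widetilde{g^*}(\bu^1,\ldots,\bu^d)\vert\,=\,\Big\vert\sum_iu^1_i\cdots u^d_i\Big\vert\,\leq\,\Vert\bu^1\Vert_d\cdots\Vert\bu^d\Vert_d.
\end{equation}
For $p\geq d$ this gives $\Vert g^*\Vert_{(p)}\leq n^{1-d/p}$. On the other hand $\Vert g\Vert_\eps\leq n^{d/p}\Vert g\Vert_{(p)}$ for all $g$, because $\Vert\bu\Vert_p\leq n^{1/p}$ on the cube. So Corollary \ref{cor-norms} applies to $n^{d/p}\Vert\cdot\Vert_{(p)}$, which proves (a).

For (b) and (c) we use a standard first-order argument. In both cases $N(g)=\max_{L\in\mathcal K}\vert L(g)\vert$ for a compact set $\mathcal K$ of linear functionals, namely evaluations of $\tilde g$ or of $g$. Let $\mathcal K^*=\{L\in\mathcal K:\vert L(g^*)\vert=N(g^*)\}$. We claim that $g^*$ is not optimal if there is $h\in\hom$ such that
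\begin{equation}
\label{direction}
\E\,h(\X)>0\qquad\mbox{and}\qquad L(h)=0\quad\mbox{for all }L\in\mathcal K^*.
\end{equation}
Indeed, let $g_t=g^*+th$ for $t>0$, and let $L_t\in\mathcal K$ attain $N(g_t)$. As $t\to0$, every cluster point of $L_t$ lies in $\mathcal K^*$. Hence
\[N(g_t)\,\leq\,N(g^*)+t\,\vert L_t(h)\vert\,=\,N(g^*)+o(t).\]
Since $\vert h\vert$ is bounded by a multiple of $g^*$, we may differentiate (\ref{ratio}) under the expectation, and $f(g_t)/\rho_d=1-t\,\E\,h(\X)+o(t)$. With $\lambda_t=(f(g_t)/\rho_d)^{d/n}$ we have $f(\lambda_tg_t)=\rho_d$ and, for small $t$,
\[N(\lambda_tg_t)\,\leq\,N(g^*)\,\Big(1-\frac dn\,t\,\E\,h(\X)+o(t)\Big)\,<\,N(g^*).\]
This proves the claim.

Let $p<d$. A vector with $\Vert\bu\Vert_p\leq1$ has $\Vert\bu\Vert_d\leq1$, with equality only if $\bu=\pm\be_i$ for some $i$. By (\ref{holder}), $\Vert g^*\Vert_{(p)}=1$, and this value is attained only at tuples $(\pm\be_i,\ldots,\pm\be_i)$ with a common index $i$. So $\mathcal K^*$ consists of the functionals $g\mapsto\pm g(\be_i)$, and $h=x_1^{d-2}x_2^2$ satisfies (\ref{direction}). This proves (b).

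For (c), $\mathcal K^*$ consists of the evaluations at the vertices of the cube. The form $h=x_1^d-x_1^{d-2}x_2^2$ vanishes there. Since $\vert X_1\vert$ is not constant, Jensen's inequality gives $\E\,\vert X_1\vert^k<(\E\,X_1^d)^{k/d}$ for $0<k<d$. Hence $\E\,h(\X)=\E\,X_1^d-\E\,X_1^{d-2}\ \E\,X_1^2>0$, and (\ref{direction}) holds again.
\end{proof}

So the $d$ arguments in (\ref{injective}) cannot be merged into one real argument. We do not know whether $g^*$ is always optimal for the supremum of $\vert g\vert$ on the complex polydisc.

\section{Extension to generalized polynomials and dual volumes}

Here $d\geq1$ is any integer and $\B_d=\{\x:\sum_i\vert x_i\vert^d\leq1\}$. With $g\in\hom$ we associate the generalized polynomial $\x\mapsto g(\vert x_1\vert,\ldots,\vert x_n\vert)$ and its sublevel set
\[\G^+\,:=\,\{\,\x\in\R^n:\ g(\vert x_1\vert,\ldots,\vert x_n\vert)\leq1\,\}.\]
For $0<q\leq n$, the $q$-th dual volume (Lutwak \cite{lutwak}) of a measurable set $A$ that is star-shaped about the origin is
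\[\widetilde V_q(A)\,:=\,\frac qn\int_A\Vert\x\Vert_2^{q-n}\,d\x.\]
Thus $\widetilde V_n$ is the volume. For an integer $q$, $\widetilde V_q(A)$ is proportional to the mean volume of the $q$-dimensional central sections of $A$.

\begin{theorem}
\label{th-ext}
Let $d\geq1$ be an integer, let $0<q\leq n$, and let $0\neq g\in\hom$. Let $A=\G^+$, or let $d$ be even and $A=\G$. Then
\[\widetilde V_q(A)\,\geq\,\widetilde V_q(\B_d)\,\left(\frac{n}{\Vert g\Vert_\eps}\right)^{q/d},\]
with equality if and only if $g=\lambda g^*$ for some $\lambda>0$.
\end{theorem}

\begin{proof}
By homogeneity we may assume that $\Vert g\Vert_\eps=n$. Let $D=\R^n_+$ in the first case and $D=\R^n$ in the second. For each $s\geq0$, Theorem \ref{th-moment} applies to $V(t)=t^d+st^2$ and yields
\[\int_D(g^*(\x)-g(\x))\,e^{-g^*(\x)-s\Vert\x\Vert_2^2}\,d\x\,\geq\,0.\]
If $q=n$, take $s=0$. If $q<n$, integrate in $s$ by means of
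\[\Vert\x\Vert_2^{q-n}\,=\,\frac{1}{\Gamma((n-q)/2)}\int_0^\infty s^{(n-q)/2-1}\,e^{-s\Vert\x\Vert_2^2}\,ds.\]
Fubini's theorem applies because $\vert g^*-g\vert\,e^{-g^*}\Vert\x\Vert_2^{q-n}$ is integrable on $D$. In either case $\int(g^*-g)\,d\nu\geq0$, where $\nu$ is the probability measure on $D$ with density proportional to $e^{-g^*(\x)}\Vert\x\Vert_2^{q-n}$. The sets $\G^+$ and $\B_d$ are invariant under sign changes of the coordinates, so (\ref{laplace}) gives in both cases
\[\frac{\widetilde V_q(A)}{\widetilde V_q(\B_d)}\,=\,\int e^{g^*-g}\,d\nu\,\geq\,1+\int(g^*-g)\,d\nu\,\geq\,1.\]
Equality holds if and only if $g=g^*$ almost everywhere on $D$, that is, if and only if $g=g^*$.
\end{proof}

With $q=n$, this strengthens the $\ell_1$-norm result of \cite[\S6]{las14} for generalized polynomials with integer exponents. Fractional exponents, which are also allowed there, are not covered by our argument.

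\section{Appendix}

For $V(t)=t^2$ the first lemma is the classical positivity of the Taylor coefficients of the inverse error function; see Carlitz \cite{carlitz} for that series. The convergence part is Bernstein's theorem on absolutely monotone functions, whose proof we recall.

\begin{lem}
\label{lem-quantile}
Let $V$ be a nonconstant polynomial with nonnegative coefficients, let $Z=\int_0^\infty e^{-V(s)}ds$, and let $\Phi:[0,1)\to[0,\infty)$ be the inverse of $t\mapsto Z^{-1}\int_0^te^{-V(s)}ds$. Then the Taylor series of $\Phi$ at $0$ has nonnegative coefficients and converges to $\Phi$ on $[0,1)$.
\end{lem}

\begin{proof}
The function $\Phi$ is smooth, $\Phi(0)=0$, and $\Phi'=Z\,e^{V(\Phi)}$. By induction, for $k\geq1$,
\[\Phi^{(k)}\,=\,Q_k(\Phi)\,e^{kV(\Phi)},\qquad\mbox{where}\quad Q_1=Z,\quad Q_{k+1}=Z\,(Q_k'+k\,V'Q_k).\]
Each $Q_k$ is a polynomial with nonnegative coefficients. Hence all derivatives of $\Phi$ are nonnegative, and so also nondecreasing, on $[0,1)$. The Taylor remainder of order $k$ is
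\[R_k(u)\,=\,\frac{u^{k+1}}{k!}\int_0^1(1-s)^k\,\Phi^{(k+1)}(su)\,ds.\]
For $0\leq u<v<1$ it follows that
\[0\,\leq\,R_k(u)\,\leq\,(u/v)^{k+1}R_k(v)\,\leq\,(u/v)^{k+1}\,\Phi(v),\]
which tends to $0$ as $k\to\infty$.
\end{proof}

The second lemma is a standard estimate of Kahane--Salem--Zygmund type; see \cite[Chapter 6]{kahane} for the method.

\begin{lem}
\label{lem-random}
For each $d$ there is $K_d$ such that, for every $n$, some $h\in\hom$ with all coefficients in $\{-1,1\}$ satisfies $\Vert h\Vert_{(2)}\leq K_d\sqrt n$.
\end{lem}

\begin{proof}
Let the $h_\alpha$ be independent uniform signs, and fix Euclidean unit vectors $\bu^1,\ldots,\bu^d$. By (\ref{polar}),
\[\tilde h(\bu^1,\ldots,\bu^d)=\sum_\alpha h_\alpha\,y_\alpha,\qquad y_\alpha:=\frac1{c_\alpha}\sum_{\bi:\,\alpha(\bi)=\alpha}u^1_{i_1}\cdots u^d_{i_d}.\]
The Cauchy--Schwarz inequality gives $\sum_\alpha y_\alpha^2\leq\sum_{\bi}(u^1_{i_1}\cdots u^d_{i_d})^2=1$. So by Hoeffding's inequality, $\vert\tilde h(\bu^1,\ldots,\bu^d)\vert>t$ with probability at most $2e^{-t^2/2}$.

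Let $\mathcal N$ be a $1/(2d)$-net of the unit sphere with at most $(1+4d)^n$ points, and take $t^2=2nd\log(1+4d)+2$. With probability at least $1-2/e>0$ we have $\vert\tilde h\vert\leq t$ on $\mathcal N^d$. For such an $h$, replacing the arguments one at a time with nearest points of $\mathcal N$ gives $\Vert h\Vert_{(2)}\leq t+\frac12\Vert h\Vert_{(2)}$. Thus $\Vert h\Vert_{(2)}\leq2t\leq K_d\sqrt n$.
\end{proof}

\end{document}
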